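# Dimension-free information bounds for Brownian motion observed at exit times from convex domains

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gobet and Stazhynski showed that exit times from ellipsoids are optimal observation times for a Gaussian contrast estimator of the diffusion coefficient. We ask how much more can be gained when both the shape and the estimator are free. For Brownian motion, we prove that the time and place of exit from any smooth bounded convex domain carry the same Fisher information about the covariance as one increment over a deterministic time, up to absolute factors. The factors depend neither on the domain nor on the dimension $d$, and they tend to one as the effective rank of the perturbation grows. For the logarithm of the variance level, the information always lies in $(d/2,\,d/2+7]$, and the lower bound is sharp. We deduce a minimax bound for all estimators and all adaptively chosen convex domains. We also show that in high dimension the cube is more informative than the ball.

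**MSC 2020 subject classifications:** 62M05, 62B10, 60G40, 60J65, 52A40.

**Keywords and phrases:** Diffusion coefficient estimation, exit times, Fisher information, convex domains, log-concavity, minimax lower bound.

## 1. Introduction

**Statement of the problem.** Consider the process

$$S_t=S_0+\sigma(\xi)B_t,\qquad t\ge 0, \tag{1.1}$$

where $B$ is a $d$-dimensional Brownian motion and $\xi$ is unknown. The process is recorded each time its increment since the previous record leaves a domain. Gobet and Stazhynski [15] study such data for general diffusions, of which (1.1) is both a special case and the small-scale limit. For a scalar parameter, they bound the asymptotic variance of a contrast estimator from below and show that suitable ellipsoids approach the bound.

That bound concerns one estimator, modelled on the Gaussian likelihood. As noted in [15, Section 2.1], a statistician who knows the boundary may do better. This suggests a question about the data themselves: *how much information can the shape of a domain put into one observation?*

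Some restriction on the stopping rule is needed, since the stopping time $1+\langle S^1\rangle_1$ reveals an entry of the covariance exactly. We consider convex domains. Even there a uniform bound is not obvious. An exit certifies that the whole path has satisfied a continuum of linear constraints, and the whole path has infinite information. Moreover, the constants in the usual boundary estimates for heat kernels depend on the domain and on the dimension. We obtain bounds that depend on neither.

**Literature background.** For regular grids, the efficiency theory is due to Dohnal [7] and Gobet [13]. Genon-Catalot and Jacod [11] optimize over times selected from earlier observations. In these settings each observation is approximately a Gaussian increment.

For endogenous times, limit theorems for the realized variance appear in [9, 10, 20]. The optimality of ellipsoids for quadratic criteria comes from [14] and is applied to estimation in [15], which is the work closest to ours. Estimators based on one-dimensional passage times are studied in [2, 21]. Newton and Vega Coso [23] obtain nonparametric minimax rates from the time and side of exit from an interval. We know of no earlier information bound that is uniform over multidimensional shapes.

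Log-concavity properties of the heat kernel of a convex domain go back to Brascamp and Lieb [5] and, jointly in time and space, to Borell [4]. We also borrow the following tools:

- the tangent bound for exit densities [18] and projective time changes [1];
- an inequality of Li–Yau type [19];
- Burkholder's method of special functions [6];
- Nazarov's argument for Gaussian perimeters [22].

**Our contributions.**

- The matrix score of an exit from a convex domain differs from the Gaussian score by a remainder whose trace norm is bounded in $L^2$ by an absolute constant. The two Fisher informations are therefore close, and we prove that they are comparable in every direction.
- For the variance level, every bounded smooth convex domain is strictly more informative than regular sampling. The gain never exceeds the information in fourteen extra Gaussian coordinates.
- For the variance level, the optimal domain of [15] is the ball. It does not maximize the information when $d$ is large.
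- In model (1.1), no estimator and no adaptive convex design can improve on the optimal variance of [15] by more than an absolute factor. This factor tends to one with the effective rank.

All results concern constant coefficients. We do not prove local asymptotic mixed normality for state-dependent diffusions.

**Outline of the paper.** Section 2 defines the observations and their information. Section 3 states the results and Section 4 proves them. Appendix A contains two elementary lemmas.

## 2. The model

For a matrix $A$, we write $|A|$, $\|A\|$ and $\|A\|_1$ for the Euclidean, operator and trace norms. For symmetric matrices, $A:A'=\operatorname{Tr}(AA')$. The standard Gaussian measure on $\mathbb R^d$ is $\gamma$, with density $\varphi$. The letter $C$ denotes positive **absolute** constants, which may change from line to line. We assume:

**(H$_S$):** The parameter $\xi$ ranges over an open interval $\Xi$, and $\sigma$ is a $\mathcal C^1$ map from $\Xi$ to the invertible $d\times d$ matrices.

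Set $c=\sigma\sigma^{\mathsf T}$ and $A(\xi)=\sigma(\xi)^{-1}c'(\xi)\sigma(\xi)^{-\mathsf T}$. For a vector parameter, the information bounds below apply in each direction.

### 2.1. Random observation grids

Let $\mathcal D_d$ be the class of bounded convex open subsets of $\mathbb R^d$ that contain $0$ and have a $\mathcal C^\infty$ boundary.

**(H$_{\mathcal T}$):** The data are $(\tau_i,S_{\tau_i})_{0\le i\le N}$, where

$$\tau_0=0,\qquad \tau_i=\inf\{t>\tau_{i-1}:S_t-S_{\tau_{i-1}}\notin D_i\}.$$

Each $D_i\in\mathcal D_d$ is a known measurable function of the earlier data.

### 2.2. Score and information

For $D\in\mathcal D_d$, let $k_c(t,y)$ be the joint density, on $(0,\infty)\times\partial D$, of the exit time and exit point of a Brownian motion with covariance $c$ started at $0$. Let $W$ be a standard Brownian motion and $\tau$ its exit time from $D$. Functions of $(t,y)$ under $\mathbb E$ are evaluated at $(\tau,W_\tau)$. For symmetric $A$, define

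$$\ell_A=\partial_\theta\log k_{\mathrm{Id}+\theta A}\big|_{\theta=0},\qquad I_D(A)=\mathbb E\,\ell_A^2 .$$

By a linear change of variables, one exit of (1.1) from $D$ has Fisher information $I_{\sigma(\xi)^{-1}D}(A(\xi))$ about $\xi$. By scaling, $I_D$ is unchanged when $D$ is dilated.

Put

$$Z=W_\tau/\sqrt\tau,\qquad G_A(z)=\tfrac12\big(z^{\mathsf T}Az-\operatorname{Tr}A\big).$$

If $\tau$ were deterministic, the score would be $G_A(Z)$ and the information would be $\gamma(G_A^2)=|A|^2/2$.

## 3. Main results

### 3.1. Comparison with Gaussian increments

**Theorem 3.1.** *Let $d\ge1$ and $D\in\mathcal D_d$. There is a symmetric random matrix $R=R(\tau,W_\tau)$ such that, for every symmetric $A$,*

$$\ell_A=G_A(Z)+A:R,\qquad \mathbb E\|R\|_1^2\le C. \tag{3.1}$$

*Moreover,*

$$\Big|I_D(A)-\tfrac12|A|^2\Big|\le C\,|A|\,\|A\|, \tag{3.2}$$

$$C^{-1}|A|^2\le I_D(A)\le C|A|^2. \tag{3.3}$$

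Thus the ratio of $I_D(A)$ to the Gaussian information tends to one, uniformly in $D$, as the effective rank $|A|^2/\|A\|^2$ tends to infinity. We have not tried to optimize $C$.

### 3.2. The variance level

The direction $A=\mathrm{Id}$ corresponds to $c(\xi)=e^\xi c(0)$.

**Theorem 3.2.** *For every $d\ge1$ and $D\in\mathcal D_d$,*

$$\frac d2<I_D(\mathrm{Id})\le\frac d2+7,\qquad\qquad d\le\mathbb E\,\frac{|W_\tau|^2}{\tau}\le d+2 .$$

*In every dimension, $\inf_{D\in\mathcal D_d}I_D(\mathrm{Id})=d/2$.*

The definition of $I_D(\mathrm{Id})$ also makes sense for a cube.

**Proposition 3.3.** *Let $\mathbb B_d$ be the unit ball centred at $0$. Then*

$$\limsup_{d\to\infty}\Big(I_{\mathbb B_d}(\mathrm{Id})-\frac d2\Big)\le3,\qquad \liminf_{d\to\infty}\Big(I_{(-1,1)^d}(\mathrm{Id})-\frac d2\Big)\ge\frac72\zeta(3)=4.207\ldots$$

*For large $d$, some domain in $\mathcal D_d$ is more informative than $\mathbb B_d$.*

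The best constant in place of $7$ therefore lies in $[\frac72\zeta(3),7]$. We do not know its value.

### 3.3. Uniform lower bound on the risk

Fix $\xi^\star\in\Xi$ with $A=A(\xi^\star)\neq0$. In model (1.1), with constant weight, the optimal variance [15, (3.13)] is

$$V^{opt.}=\frac{4(\operatorname{Tr}X)^2}{|A|^4},\qquad\text{where } X\ge0 \text{ solves } 2\operatorname{Tr}(X)X+4X^2=A^2. \tag{3.4}$$

**Theorem 3.4.** *Assume* (H$_S$). *For each $N$, take any design satisfying* (H$_{\mathcal T}$) *and any estimator $\hat\xi^N$. Then*

$$\lim_{\varepsilon\to0}\ \liminf_{N\to\infty}\ \sup_{|\xi-\xi^\star|\le\varepsilon}N\,\mathbb E_\xi(\hat\xi^N-\xi)^2\ \ge\ \frac{V^{opt.}}{1+C\|A\|/|A|}.$$

*If all the matrices $c(\xi)$ are proportional, the right-hand side can be replaced by $\frac{d+2}{d+14}V^{opt.}$.*

The designs and the estimators may depend on $\xi^\star$.

## 4. Proofs of the main results

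Fix $D\in\mathcal D_d$, with outer unit normal $\nu$ and gauge $\|x\|_D=\inf\{a>0:x\in aD\}$. Let $p_c(t,x)$ and $v_c(t,x)$ be the free and killed transition densities from $0$, so that $k_c=-\frac12\nu^{\mathsf T}c\nabla v_c$. We omit the index when $c=\mathrm{Id}$.

We use classical parabolic regularity [16, Chapter IV]. The function $v_c$ is smooth in $(c,t,x)$ up to $\partial D$, and $k_c>0$ by Hopf's lemma. For some $\epsilon>0$, each derivative of $p_c-v_c$ is $O(e^{-\epsilon/t})$ as $t\to0$, and each derivative of $v_c$ is $O(e^{-\epsilon t})$ as $t\to\infty$. These bounds are uniform on $\bar D$ and locally uniform in $c$. They serve only to justify differentiation and integration by parts. In particular, $\mathbb E\ell_A=0$.

We also use the log-concavity of Wiener measure [3]: if a set of pairs (path, parameter) is convex, then the probability of its section is log-concave in the parameter.

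Let $q=v/p$. This is the probability that a Brownian bridge from $0$ to $x$, of duration $t$, stays in $D$. Throughout, $\eta=1/t$.

**Lemma 4.1.**

*(i) The function $q$ is log-concave in $x$. It is nondecreasing and log-concave in $\eta$.*

*(ii) We have*

$$k(t,y)=p(t,y)\,\frac{y\cdot\nu}{t}\,r(t,y), \tag{4.1}$$

*where $0<r\le1$, and $r$ is nondecreasing and log-concave in $\eta$. The law of $Z$ is at most $2\gamma$.*

*(iii) $|\nabla q|^2\le-\Delta q$.*

*Proof.* After a time change, the bridge is $(W_u+\eta ux)/(1+\eta u)$, $u\ge0$. Hence

$$q(t,x)=\mathbb P\big(W_u-x\in(1+\eta u)(D-x)\ \text{ for all }u\ge0\big).$$

The condition is convex in $(W,x)$, convex in $(W,\eta)$, and monotone in $\eta$. This proves (i).

For $y\in\partial D$ and small $\varepsilon>0$, the same formula gives

$$q(t,y-\varepsilon t\nu)=\mathbb P\big(W_u-\varepsilon u\nu-y\in(1+\eta u)(D-y)\ \text{ for all }u\ge0\big).$$

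This is again nondecreasing and log-concave in $\eta$. Replacing $D$ by its supporting half-space at $y$ bounds it by $1-e^{-2\varepsilon y\cdot\nu}$. Divide by $\varepsilon$ and let $\varepsilon\to0$. We find that $r:=t|\nabla q|/(2y\cdot\nu)$ has the stated properties, and (4.1) follows from $k=\frac12p|\nabla q|$.

The map $(t,y)\mapsto z=y/\sqrt t$ is a bijection onto $\mathbb R^d\setminus\{0\}$, with Jacobian $\frac12t^{-d/2-1}y\cdot\nu$. So $Z$ has density $2r\varphi$, which proves (ii).

The function $q$ solves

$$\partial_tq+\frac xt\cdot\nabla q=\tfrac12\Delta q, \tag{4.2}$$

and the operators $t\partial_{x_i}$ preserve this equation. For $b\in\mathbb R^d$, put

$$w=-t^2\Delta q-2t\,b\cdot\nabla q+|b|^2(1-q).$$

Then $pw$ solves the heat equation and tends to $0$ uniformly as $t\to0$. On $\partial D$, (4.2) and $r\le1$ give

$$-t^2\Delta q=2t(y\cdot\nu)|\nabla q|\ge t^2|\nabla q|^2,$$

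so $w\ge|t\nabla q-b|^2$ there. By the maximum principle, $w\ge0$ everywhere. At a given point, the choice $b=t\nabla q$ yields (iii). ∎

We now change to Ornstein–Uhlenbeck coordinates. Set $Q(s,z)=q(e^s,e^{s/2}z)$ on $D_s=e^{-s/2}D$, and $Q=0$ elsewhere. On $D_s$,

$$\partial_sQ=LQ,\qquad L=\tfrac12(\Delta-z\cdot\nabla).$$

Put $\delta=-\Delta Q$. The inequality $\partial_tq\le0$ reads $z\cdot\nabla Q\ge-\delta/2$. Since $-2\partial_sQ=\delta+z\cdot\nabla Q$, Lemma 4.1 gives

$$|\nabla Q|^2\le\delta\le-4\partial_sQ,\qquad |z\cdot\nabla Q|\le-2\partial_sQ. \tag{4.3}$$

Write $\iint g=\int_{\mathbb R}\big(\int_{D_s}g\,d\gamma\big)ds$. Each function $Q(\cdot,z)$ decreases from $1$ to $0$. Hence, for $F,\phi\ge0$,

$$\iint F(z)\phi(Q)(-\partial_sQ)=\gamma(F)\int_0^1\phi(a)\,da. \tag{4.4}$$

In these coordinates, the exit law is given by $\mathbb Ef=\frac12\int ds\int_{\partial D_s}f|\nabla Q|\varphi$. For a polynomial $F$, integrating $\frac d{ds}\int FQ\,d\gamma$ over $\mathbb R$ gives Dynkin's formula

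$$\mathbb EF(Z)=\gamma(F)+\iint Q\,LF. \tag{4.5}$$

A *test function* $f$ is the sum of a constant and an element of $\mathcal C_c^\infty((0,\infty)\times\partial D)$. Its *extension* is

$$h(t,x)=\mathbb E[f\mid W_t=x,\ \tau>t].$$

It is smooth up to the boundary. In the new coordinates, $\partial_sh=-Lh$, and $h\to\mathbb Ef$ as $s\to-\infty$.

For $g$ with $\iint|g|<\infty$, define $\mathcal Bg$ by

$$\mathbb E[f\,\mathcal Bg]=\iint hg\qquad\text{for all test functions } f .$$

This density exists because the exit laws from all starting points are absolutely continuous and $k>0$. The operator $\mathcal B$ is linear and positive.

**Lemma 4.2.** *We have $\ell_A=G_A(Z)+A:R$, where $R=\nu\nu^{\mathsf T}+\frac12\mathcal B(\nabla^2Q)$.*

*Proof.* Let $c=\mathrm{Id}+\theta A$, and let $h_c$ be the extension of $f$ for covariance $c$. Since $c\nabla p_c=-(x/t)p_c$, equation (4.2) gives

$$\big(\partial_t-\tfrac12c:\nabla^2\big)(p_cq)=-\tfrac\theta2\,p_c\,A:\nabla^2q .$$

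Integrate $\frac d{dt}\int_Dh_cp_cq\,dx$ over $(0,\infty)$. For small $\theta$, Green's formula yields

$$\int fk_c=h_c(0,0)=\mathbb E\Big[f\,\nu^{\mathsf T}c\nu\,\frac{p_c}{p}\Big]+\frac\theta2\int_0^\infty\!\!\int_Dh_c\,p_c\,A:\nabla^2q\,dx\,dt .$$

For small $\theta$, the decay of $p\nabla^2q$ and $k$ as $t\to0$ dominates the growth of $p_c/p$. Also $h_c\to h$ boundedly. We may therefore differentiate at $\theta=0$, which gives the result. ∎

By (4.3), the Laplacian part of $R$ is controlled by $M:=\mathcal B(-\partial_sQ)\ge0$. The next lemma compares $M$ with a standard exponential variable.

**Lemma 4.3.** *We have $\mathbb EM=1$, and $\mathbb EM^j\le j!$ for all integers $j\ge2$.*

*Proof.* The first claim follows from (4.4). Take a test function with $0<f\le1$, and let $m=\mathbb Ef$. Define

$$\Lambda(h,Q)=\begin{cases}hQ\log(mh/Q),& Q\ge mh,\\ hQ-Q^2/m,& Q\le mh.\end{cases}$$

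This function is $\mathcal C^{1,1}$ on $[\inf f,1]\times[0,1]$. At $Q=0$ we have $\Lambda=\Lambda_h=0$ and $\Lambda_Q=h$. We integrate by parts using $\partial_sh=-Lh$ and $\partial_sQ=LQ$. The mixed terms cancel, leaving

$$\frac d{ds}\int\Lambda(h,Q)\,d\gamma=\frac12\int E\,d\gamma-\frac12\int_{\partial D_s}f|\nabla Q|\varphi,\qquad E:=\Lambda_{hh}|\nabla h|^2-\Lambda_{QQ}|\nabla Q|^2 .$$

Explicitly,

$$E=\frac Qh|\nabla h|^2+\frac hQ|\nabla Q|^2\ \text{ on }\{Q>mh\},\qquad E=\frac2m|\nabla Q|^2\ \text{ on }\{Q\le mh\}.$$

The two expressions agree almost everywhere on $\{Q=mh\}$. As $s$ runs over $\mathbb R$, the integral $\int\Lambda\,d\gamma$ goes from $\Lambda(m,1)=2m\log m$ to $0$. Therefore

$$\tfrac12\iint E=m+2m\log(1/m).$$

Let $w=\min(h,Q/m)$. It vanishes on $\partial D_s$, and $2\nabla w\cdot\nabla Q\le E$. Hence

$$\iint w\,(-\partial_sQ)=\frac12\iint\nabla w\cdot\nabla Q\le\frac m2+m\log\frac1m .$$

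Since $h\le1$, we have $h\le w+(1-Q/m)_+$. By (4.4), the last term contributes $m/2$. Thus

$$\mathbb E[fM]\le m\big(1+\log(1/m)\big).$$

By approximation, this also holds when $f$ is an indicator. Taking $f=\mathbf 1_{\{M>u\}}$ gives

$$\mathbb E(M-u)_+\le\sup_{m>0}m(1-u-\log m)=e^{-u}.$$

It remains to integrate against $j(j-1)u^{j-2}\,du$ on $(0,\infty)$. ∎

We now control the rest of the Hessian. Let $\lambda$ be the positive part of the largest eigenvalue of $\nabla^2Q$.

**Lemma 4.4.** *We have $\|\nabla^2Q\|_1=\delta+2\lambda$. For every measurable $F(s,z)\ge0$,*

$$\iint F\lambda\le C\Big(\iint F^2Q^{-9/10}|\nabla Q|^2\Big)^{1/2}. \tag{4.6}$$

*For every test function $f$ with extension $h$,*

$$\iint h\,Q^{-9/10}|\nabla Q|^2=\tfrac{200}{11}\,\mathbb Ef. \tag{4.7}$$

*Proof.* By Hopf's lemma, $Q^{-9/10}$ is integrable on each $D_s$. Integration by parts gives

$$\frac d{ds}\int hQ^{11/10}d\gamma=-\frac{11}{200}\int h\,Q^{-9/10}|\nabla Q|^2d\gamma, \tag{4.8}$$

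and (4.7) follows.

By log-concavity, $\nabla^2Q\le\nabla Q\nabla Q^{\mathsf T}/Q$. In particular, $\lambda=0$ where $\nabla Q=0$. At any other point, let $H\ge0$ be the sum of the principal curvatures of the level surface of $Q(s,\cdot)$. The trace of $-\nabla^2Q$ on the tangent space is $H|\nabla Q|$. Lemma A.1 gives $\|\nabla^2Q\|_1=\delta+2\lambda$ and

$$\lambda\le|\nabla Q|^2/Q,\qquad \lambda^2\le H|\nabla Q|^3/Q. \tag{4.9}$$

By Cauchy–Schwarz, (4.6) follows once we show that $\iint J\le C$, where $J=\lambda^2Q^{9/10}|\nabla Q|^{-2}$ and $J=0$ at critical points. We split the integral according to the size of

$$P(s)=\int Q\,d\gamma=\mathbb P(\tau>e^s).$$

*Step 1: the region $P\le2Q^{1/4}$.* Let $U(s)=\int Q^{11/10}d\gamma\le P(s)$. In this region, the first bound in (4.9) gives

$$J\le Q^{-11/10}|\nabla Q|^2\le(2/U)^{4/5}Q^{-9/10}|\nabla Q|^2 .$$

By (4.8) with $h=1$, the contribution is at most $C\int U^{-4/5}(-U')\,ds\le C$.

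*Step 2: a bound on $P$.* After $\tau$, the process is beyond the supporting hyperplane at $W_\tau$ with conditional probability $1/2$. Hence $\gamma(D_s^c)\ge(1-P)/2$. The Gaussian Poincaré inequality gives

$$\tfrac12P^2(1-P)\le\operatorname{Var}_\gamma(Q)\le\int|\nabla Q|^2d\gamma=-\frac d{ds}\int Q^2d\gamma .$$

Thus $\int P^2(1-P)\,ds\le2$, and

$$\int_{\{P>2a^{1/4}\}}(1-P)\,ds\le\tfrac12a^{-1/2}. \tag{4.10}$$

*Step 3: the region $P>2Q^{1/4}$.* Let $K_{s,a}=\{Q(s,\cdot)\ge a\}$. By the second bound in (4.9) and the coarea formula, the contribution is at most

$$\int_0^{1/16}a^{-1/10}\int_{\{P>2a^{1/4}\}}\Big(\int_{\partial K_{s,a}}H\varphi\Big)ds\,da .$$

Here $a<P\le\max Q(s,\cdot)$. Critical points of a positive log-concave function are maxima, so $K_{s,a}$ is a smooth convex body.

Its measure $g=\gamma(K_{s,a})$ satisfies $P\le g+a(1-g)$. Hence $g\ge a^{1/4}$ and $1-g\le2(1-P)$. Lemma A.2 gives

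$$\int_{\partial K_{s,a}}H\varphi\le a^{-1/4}\Big(3\int_{\partial K_{s,a}}\frac{|z\cdot\nabla Q|}{|\nabla Q|}\varphi+2(1-P)\Big).$$

By the coarea formula and (4.10), the contribution is therefore at most

$$3\iint Q^{-7/20}|z\cdot\nabla Q|+\int_0^1a^{-17/20}da .$$

By (4.3) and (4.4), the first term is at most $6\int_0^1a^{-7/20}da$. ∎

### 4.1. Proof of Theorem 3.1

*Step 1: the remainder.* By Lemmas 4.2 and 4.4, the positivity of $\mathcal B$, and (4.3),

$$\|R\|_1\le1+\tfrac12\mathcal B\delta+\mathcal B\lambda\le1+2M+\mathcal B\lambda .$$

Let $f\ge0$ be a test function. By Jensen's inequality, $h^2$ is at most the extension of $f^2$. So (4.6) and (4.7) give $\mathbb E[f\,\mathcal B\lambda]\le C(\mathbb Ef^2)^{1/2}$. By duality, $\mathbb E(\mathcal B\lambda)^2\le C$. Together with Lemma 4.3, this proves (3.1).

*Step 2: the Gaussian term.* Take $F=G_A^2-|Az|^2$. Then $\gamma(F)=-|A|^2/2$, and

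$$LF=-2G_A^2+2|Az|^2-|A|^2=-\varphi^{-1}A:\nabla^2(\varphi G_A).$$

Insert this in (4.5) and integrate by parts twice. Since $|Az|^2=|A|^2+2G_{A^2}(z)$, we obtain

$$\mathbb EG_A^2-\tfrac12|A|^2=2\,\mathbb EG_{A^2}-2\,\mathbb E[G_A\,\nu^{\mathsf T}A\nu]-\iint G_A\,A:\nabla^2Q .$$

We bound the three terms in turn. As $\mathbb E\ell_{A^2}=0$, (3.1) gives $|\mathbb EG_{A^2}|\le C\|A\|^2$. Lemma 4.1(ii) gives $\mathbb EG_A^2\le|A|^2$, so the second term is at most $2|A|\|A\|$ in absolute value. Finally, (4.6), (4.3) and (4.4) give

$$\iint|G_A|(\delta+2\lambda)\le4\gamma(|G_A|)+C\gamma(G_A^2)^{1/2}\le C|A| .$$

Hence $|\mathbb EG_A^2-\frac12|A|^2|\le C|A|\|A\|$. Expanding the square of $\ell_A$ in (3.1) proves (3.2), and with it the upper bound in (3.3).

*Step 3: the lower bound.* It suffices to prove $\|A\|^2\le CI_D(A)$. Indeed, (3.2) then gives $\frac12|A|^2\le I_D(A)+C|A|\,I_D(A)^{1/2}$, so that $|A|^2\le CI_D(A)$.

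Dilate $D$ so that $\mathbb P(\tau>1)=1/2$, and let $\rho=\operatorname{dist}(0,\partial D)$. The variable $\sup_{u\le1}\|W_u\|_D$ has median $1$ and is $\rho^{-1}$-Lipschitz for the Cameron–Martin norm. Gaussian concentration [17] gives

$$\mathbb P(\tau>4)=\mathbb P\big(\sup_{u\le1}\|W_u\|_D<\tfrac12\big)\le e^{-\rho^2/8}.$$

Choose unit vectors $\nu_0$ and $e_0$ such that $\nu_0\cdot x\le\rho$ on $D$ and $|e_0^{\mathsf T}Ae_0|=\|A\|$. A second difference shows that some $b\in\{3\nu_0,\,3\nu_0\pm e_0\}$ satisfies $|b^{\mathsf T}Ab|\ge\|A\|/2$. Write $b=b_0\nu_0+b'$ with $b'\perp\nu_0$. Then $2\le b_0\le|b|\le4$ and $|b'|\le1$.

Let $\mathcal E_b=\exp(b\cdot W_\tau-|b|^2\tau/2)$, which has mean one for every $b$. We have $\mathcal E_b^3\le e^{12\rho}\mathcal E_{3b'}$, and $\mathcal E_b^2\le e^{64}\mathcal E_{2b}$ on $\{\tau\le4\}$. By Hölder's inequality,

$$\mathbb E\mathcal E_b^2\le e^{64}+e^{8\rho-\rho^2/24}\le C .$$

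Differentiating Wald's identity $\int e^{b\cdot y-t\,b^{\mathsf T}cb/2}k_c=1$ gives

$$\mathbb E[\ell_A\mathcal E_b]=\tfrac12\,b^{\mathsf T}Ab\ \mathbb E[\tau\mathcal E_b].$$

By optional stopping and Cauchy–Schwarz,

$$\mathbb E[\tau\mathcal E_b]\ge\mathbb E\big[e^{b\cdot W_1-|b|^2/2}\mathbf 1_{\{\tau>1\}}\big]\ge\mathbb P(\tau>1)^2e^{-|b|^2}\ge e^{-16}/4 .$$

Therefore $\|A\|\le C|\mathbb E[\ell_A\mathcal E_b]|\le CI_D(A)^{1/2}$. ∎

### 4.2. Proof of Theorem 3.2

Write $G$, $\ell$ and $I$ for the objects associated with $A=\mathrm{Id}$. By Lemma 4.1(ii),

$$\psi:=\eta\,\partial_\eta\log r\ge0,\qquad \Theta:=-\eta^2\partial_\eta^2\log r\ge0 .$$

*Step 1: the lower bound.* Since $k_{a\mathrm{Id}}(t,y)=ak(at,y)$, we have $\ell k=\partial_t(tk)$. By (4.1), this gives $\ell=G-\psi$. Put $\mu=\mathbb EG=\mathbb E\psi$.

Integration by parts in $t$ gives $\mathbb E[\ell F]=\mathbb E[\eta\partial_\eta F]$ for $F=G$ and for $F=\ell$. Now $\eta\partial_\eta G=G+d/2$ and $\eta\partial_\eta\ell=\ell+d/2+\Theta$. Hence

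$$\mathbb E[\ell G]=\frac d2+\mu,\qquad I=\frac d2+\mathbb E\Theta. \tag{4.11}$$

If $\mathbb E\Theta=0$, then $\log r$ is affine, nondecreasing and nonpositive in $\eta\in(0,\infty)$. It is then constant in $\eta$, which contradicts the exponential decay of $k$. So $I>d/2$.

*Step 2: moments of $\psi$.* Lemma 4.2 and (4.3) give

$$1+\psi=\tfrac12\mathcal B\delta\le2M. \tag{4.12}$$

Thus $0\le\mu\le1$, which is the claim about $\mathbb E|Z|^2$. The variable $Y=2M-1-\psi$ is nonnegative and has mean $1-\mu$. Since $4M^2\ge(1+\psi)^2+2Y$, Lemma 4.3 gives

$$8\ge1+2\mu+\mathbb E\psi^2+2(1-\mu).$$

That is, $\mathbb E\psi^2\le5$.

*Step 3: the variance of $G$.* We claim that

$$\operatorname{Var}G\ge\frac d2-1. \tag{4.13}$$

For small $|\beta|$, let $\gamma_\beta=\mathcal N(0,(1-\beta)^{-1}\mathrm{Id})$. Consider a Brownian bridge on $[0,1]$ from $0$ to an independent endpoint with law $\gamma_\beta$. Comparing covariances shows that, read at the times $(1-\beta)u/(1-\beta u)$, it has the law of

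$$\Big(\frac{\sqrt{1-\beta}}{1-\beta u}\,W_u\Big)_{0\le u\le1}.$$

Consequently,

$$\int Q(s,\cdot)\,d\gamma_\beta=\mathbb P\big(s<2\log T_\beta-\log(1-\beta)\big),\qquad T_\beta:=\inf_{0<u\le1}\frac{1-\beta u}{\|W_u\|_D}.$$

Let $j(\beta)=\mathbb E\log T_\beta$. It is finite, because $T_0^2$ has the law of $\tau$ and $T_\beta/T_0$ is bounded above and below. Integrating in $s$ gives

$$\Phi(\beta):=\int_{\mathbb R}\Big(\int Q\,d(\gamma_\beta-\gamma)\Big)ds=2j(\beta)-2j(0)-\log(1-\beta).$$

By Cauchy–Schwarz, each $\beta$-derivative of the inner integral is $O(\min(P,1-P)^{1/2})$. So $\Phi$, and hence $j$, is smooth near $0$.

The first two derivatives of $d\gamma_\beta/d\gamma$ at $0$ are $G$ and $G^2-d/2$. Also $LG=-G$ and $L(G^2)=-2(G^2-d/2)+2G$. Hence (4.5) gives

$$\Phi'(0)=-\mu,\qquad \mathbb EG^2-\frac d2=2\Phi'(0)-2\Phi''(0).$$

The function $\beta\mapsto T_\beta$ is concave, being an infimum of affine functions. Its geometric mean $e^{j(\beta)}$ is therefore concave too. It follows that

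$$0\ge4\big(j''+j'^2\big)(0)=2\Phi''(0)-2+(\Phi'(0)-1)^2=\frac d2-1-\operatorname{Var}G ,$$

which is (4.13).

*Step 4: the upper bound.* Expand $\psi^2=(G-\ell)^2$, and use (4.11) and (4.13):

$$I=d+2\mu-\mu^2-\operatorname{Var}G+\mathbb E\psi^2\le\frac d2+1+2\mu-\mu^2+\mathbb E\psi^2. \tag{4.14}$$

Since $2\mu-\mu^2\le1$ and $\mathbb E\psi^2\le5$, we get $I\le d/2+7$.

*Step 5: sharpness of the lower bound.* Let $D$ run through balls increasing to $\{x_1<1\}$. Then $Z$ converges almost surely to the corresponding variable for the half-space, for which $|Z|^2$ has the $\chi^2_d$ law. The laws of $Z$ are at most $2\gamma$, so $\mu\to0$ and $\mathbb EG^2\to d/2$. By (4.12) and Lemma 4.3,

$$(\mathbb E\psi^2)^2\le\mu\,\mathbb E\psi^3\le48\mu\to0 .$$

Hence $I=\mathbb E(G-\psi)^2\to d/2$. ∎

### 4.3. Proof of Proposition 3.3

*The ball.* By (4.14), $I\le d/2+3+\operatorname{Var}\psi$. It remains to show that $\operatorname{Var}\psi\to0$.

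Here $\eta=|Z|^2$, and $r$ depends only on $\eta$. By log-concavity, $\tilde\psi:=(d/|Z|^2)\,\psi$ is a nonincreasing function of $G$. The moments of $\psi$ are bounded uniformly in $d$, and the law of $Z$ is at most $2\gamma$. Therefore $\psi-\tilde\psi=2\psi G/|Z|^2$ is $O(d^{-1/2})$ in $L^4$.

By (4.11) and (4.13),

$$\operatorname{Cov}(\psi,G)=\operatorname{Var}G-\mathbb E[\ell G]\ge-2 .$$

With primes denoting an independent copy, monotonicity now gives

$$\mathbb E\Big[|\tilde\psi-\tilde\psi'|\,\frac{|G-G'|}{\sqrt d}\Big]=-\frac2{\sqrt d}\operatorname{Cov}(\tilde\psi,G)=O(d^{-1/2}).$$

The law of $(Z,Z')$ is at most $4\gamma\otimes\gamma$. Under $\gamma\otimes\gamma$, the variable $(G-G')/\sqrt d$ has a nondegenerate Gaussian limit. Hence $\tilde\psi-\tilde\psi'\to0$ in probability. The $L^4$ bounds then give $\operatorname{Var}\psi\to0$.

*The cube.* Let the index $1$ refer to the interval $(-1,1)$, and let $F_1$ be the distribution function of its exit time. On the faces $y_1=\pm1$, formula (4.1) holds with

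$$r=r_1(t)\prod_{i\ge2}q_1(t,y_i),$$

and similarly on the other faces. Every factor is log-concave in $\eta$, and the proof of (4.11) applies unchanged.

Given $\tau=t$ and the exit face, the other coordinates have density $v_1(t,\cdot)/(1-F_1(t))$. Thus

$$I-\frac d2\ge(d-1)\,\mathbb E\,\omega(\tau),\qquad \omega(t):=\int_{-1}^1\big(-\eta^2\partial_\eta^2\log q_1\big)\,v_1(t,x)\,dx .$$

The method of images gives $q_1=\sum_{j\in\mathbb Z}(-1)^je^{-2j(j-x)\eta}$. Differentiate at fixed $x$, then put $x=\pm(1-wt/2)$. For fixed $w>0$, as $t\to0$,

$$-\eta^2\partial_\eta^2\log q_1\to\frac{w^2e^{-w}}{(1-e^{-w})^2},\qquad \frac{v_1(t,x)}{p_1(t,1)}\to e^{w/2}(1-e^{-w}).$$

Since $F_1(t)\sim4t\,p_1(t,1)$, Fatou's lemma gives

$$\liminf_{t\to0}\frac{\omega(t)}{F_1(t)}\ge\frac14\int_0^\infty\frac{w^2e^{-w/2}}{1-e^{-w}}\,dw=\frac12\sum_{j\ge0}\frac1{(j+\frac12)^3}=\frac72\zeta(3).$$

The variable $F_1(\tau)$ is the minimum of $d$ independent uniform variables. So $\tau\to0$ in probability, and $d\cdot F_1(\tau)$ converges in law to a standard exponential variable. A second application of Fatou's lemma proves the bound for the cube.

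*Smooth domains.* From $\ell k=\partial_t(tk)$ we get

$$I_D(\mathrm{Id})=\sup_{f\in\mathcal C_c^\infty((0,\infty)\times\mathbb R^d)}\mathbb E\big[-2\tau\,\partial_tf-f^2\big].$$

This is lower semicontinuous under weak convergence of the exit law. Taking domains of $\mathcal D_d$ that increase to the cube proves the last assertion. ∎

### 4.4. Proof of Theorem 3.4

By the strong Markov property, the likelihood is a product of $N$ exit densities. Their scores are martingale differences. By (3.2), the total information is at most $N\bar I(\xi)$, where

$$\bar I(\xi)=\tfrac12|A(\xi)|^2+C|A(\xi)|\,\|A(\xi)\| .$$

In the proportional case $A(\xi)=\alpha(\xi)\mathrm{Id}$, Theorem 3.2 allows the choice $\bar I=(d/2+7)\alpha^2$.

The van Trees inequality [12] bounds the Bayes quadratic risk from below by the inverse of the sum of the mean information and the information of the prior. The squared-cosine prior on $[\xi^\star-\varepsilon,\xi^\star+\varepsilon]$ has information $\pi^2/\varepsilon^2$. Hence

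$$\sup_{|\xi-\xi^\star|\le\varepsilon}\mathbb E_\xi(\hat\xi^N-\xi)^2\ge\Big(N\sup_{|\xi-\xi^\star|\le\varepsilon}\bar I(\xi)+\frac{\pi^2}{\varepsilon^2}\Big)^{-1}.$$

Since $\bar I$ is continuous, the limit in the theorem is at least $1/\bar I(\xi^\star)$.

Taking traces in (3.4) gives $2(\operatorname{Tr}X)^2\le|A|^2$, so $V^{opt.}\le2/|A|^2$. If $A=\alpha\,\mathrm{Id}$, then $X=|\alpha|(2d+4)^{-1/2}\mathrm{Id}$ and $V^{opt.}=2/((d+2)\alpha^2)$. Both assertions follow. ∎

## Appendix A: Technical results

The first lemma is a form of the Fuchs–van de Graaf inequality [8].

**Lemma A.1.** *Let $\Gamma=a\nu\nu^{\mathsf T}-\Sigma$, where $a\ge0$, $|\nu|=1$ and $\Sigma$ is symmetric nonnegative definite. Suppose that $\delta:=-\operatorname{Tr}\Gamma\ge0$. Let $\lambda$ be the positive part of the largest eigenvalue of $\Gamma$, and let $\kappa=\operatorname{Tr}\Sigma-\nu^{\mathsf T}\Sigma\nu$. Then*

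$$\|\Gamma\|_1=\delta+2\lambda,\qquad\lambda\le a,\qquad\lambda^2\le a\kappa .$$

*Proof.* The first two claims hold because $\Gamma\le a\nu\nu^{\mathsf T}$, so that $\Gamma$ has at most one positive eigenvalue.

Let $V=\Sigma^{1/2}$. Choose a unit vector $w$ with $V\nu=|V\nu|w$, and set $U=\sqrt a\,\nu w^{\mathsf T}$. Then $\Gamma$ is the symmetric part of $(U-V)(U+V)^{\mathsf T}$. Moreover,

$$|U|^2+|V|^2=2a+\delta,\qquad \big(\operatorname{Tr}(U^{\mathsf T}V)\big)^2=a(a+\delta-\kappa).$$

Hence $(\delta+2\lambda)^2\le|U-V|^2|U+V|^2=\delta^2+4a\kappa$, which gives $\lambda^2\le a\kappa$. ∎

**Lemma A.2.** *Let $K$ be a smooth convex body with outer normal $\nu$, and let $H$ be the sum of its principal curvatures $\kappa_i$. Put $g=\gamma(K)$ and $\pi_1=\int_{\partial K}|z\cdot\nu|\varphi$. Then*

$$\int_{\partial K}H\varphi\le\frac{3\pi_1+1-g}{g}.$$

*Proof.* Put $\pi_0=\int_{\partial K}\varphi$. Normal coordinates give

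$$\gamma(K+\rho\mathbb B_d)=g+\int_{\partial K}\varphi(z)\int_0^\rho\prod_i(1+u\kappa_i)\,e^{-uz\cdot\nu-u^2/2}\,du .$$

This function of $\rho$ is log-concave. Differentiating twice at $0+$ gives

$$\int_{\partial K}(H-z\cdot\nu)\varphi\le\pi_0^2/g. \tag{A.1}$$

Next let $\rho\to\infty$, as in [22]. The Mills ratio bound $\int_0^\infty e^{-ub-u^2/2}du\ge1/(1+|b|)$ gives

$$\int_{\partial K}\frac{\varphi}{1+|z\cdot\nu|}\le1-g .$$

By Cauchy–Schwarz, $\pi_0^2\le(1-g)(\pi_0+\pi_1)$. Hence $\pi_0^2\le(1-g)^2+2\pi_1$. Substituting this in (A.1) proves the lemma. ∎
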